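\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The Sharp Threshold for Recovering Sparse Nonnegative Signals via the Fraction Function Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the sparsest nonnegative solution of an underdetermined linear system is NP-hard, and one substitute is to minimize the non-convex fraction function $\sum_i a|x_i|/(1+a|x_i|)$. The two problems are known to agree once $a$ is large enough. In this paper, we determine how large $a$ must be, and how many measurements a given $a$ saves over linear programming, for an $m\times n$ Gaussian matrix with $\log n\ll m\ll n$. First, we compute the global minimum for a generic right-hand side in closed form, and show that a greedy algorithm attains it asymptotically. Second, we prove that the recovery of any $k$-sparse signal $x^0$, with any $a$, has a sharp threshold at $m=k+2k_a(x^0)\log(n/m)$, where $k_a(x^0)\le k$ is an explicit one-dimensional supremum. The formula covers the whole range from $\ell_1$- to $\ell_0$-minimization. Finally, we extend the result to other concave penalties, and obtain the exact constant for $\ell_p$-minimization with $0<p<1$.
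\end{abstract}

\section{Introduction}

Sparse vectors with nonnegative entries have to be reconstructed from few linear measurements in imaging, learning and other areas (see, e.g., \cite{DT05}, \cite{Cui}). Given an $m\times n$ matrix $A$ with $m\ll n$ and the data $b=Ax^0$, the basic model is
\[
(P_0^{\geq})\qquad \min\|x\|_0\quad\text{subject to}\quad Ax=b,\ x\ge0 .
\]
Being NP-hard, it is usually relaxed to the linear program
\[
(P_1^{\geq})\qquad \min\|x\|_1\quad\text{subject to}\quad Ax=b,\ x\ge0 .
\]
For Gaussian $A$ and a fixed signal with $k$ nonzero entries, the price of this relaxation is known. The problem $(P_0^\geq)$ returns $x^0$ almost surely when $m>k$, while $(P_1^\geq)$ needs $m\sim2k\log(n/m)$ \cite{DT09}.

To narrow this gap, Cui, Li, Wen and Peng \cite{Cui} studied
\[
(FP_a^{\geq})\qquad \min P_a(x)=\sum_{i=1}^n\rho_a(|x_i|)\quad\text{subject to}\quad Ax=b,\ x\ge0,
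\qquad \rho_a(t)=\frac{at}{1+at}.
\]
They proved that its optimal solutions solve $(P_0^\geq)$ when $a>k/r(A,b)$, where $r(A,b)$ is the smallest positive coordinate of an extreme point of the feasible set. Results of the same type appear in \cite{Li}, \cite{Peng}. This bound is at least $k$ for a $0/1$ signal, and it does not say what a moderate value of $a$ achieves.

Quantitative results on non-convex minimization are mostly one-sided. Restricted isometry conditions for the fraction function are given in \cite{Li}, \cite{ZX}. For $\ell_p$-minimization, Chartrand and Staneva \cite{CS} showed that $C_1(p)k+pC_2(p)k\log(n/k)$ measurements suffice. Sharper bounds are in \cite{WXT}, \cite{Sto}, and those of \cite{WXT} are exact as $m/n\to1$. Other studies use message passing and the non-rigorous replica method (see, e.g., \cite{Zheng}, \cite{SO}, \cite{Mor}). To our knowledge, no matching necessary and sufficient condition has been published for the global minimizer of these penalties when $m\ll n$.

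We prove such a condition. For every signal and every $a$, both of which may depend on $n$, the problems $(FP_a^\geq)$ and $(P_0^\geq)$ become equivalent at
\begin{equation}\label{main}
m=(1+o(1))\big(k+2k_a(x^0)\log(n/m)\big).
\end{equation}
The number $k_a(x^0)$ is given in Definition \ref{def:ka}, and it is computed from the thresholding operator of \cite{Cui}, \cite{Li}. For a $0/1$ signal it equals $k/(1+a)^2$ when $a\le(\sqrt3-1)/2$, and it behaves like $k/(2\log a)$ for large $a$.

A closed formula exists because, for a concave penalty, the cheapest way to explain the data with wrong columns is asymptotically a greedy one, as long as it takes $o(m)$ large coefficients. The order of magnitude of this cost was known for $\ell_1$ \cite{Glu} and $\ell_p$ \cite{SY}. Our proof borrows several ideas. The greedy scheme is related to successive encoding with sparse regression codes \cite{VST}. Bounding the entropy of every initial segment is the standard device for generalized random energy models \cite{BK}, where greedy methods can also be optimal \cite{AM}. We further use Maurey's random rounding \cite{Pis}, a truncated second moment as in \cite{RXZ}, and the subadditivity argument of Kindler and O'Donnell \cite{KO}.

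Section \ref{s2} bounds the optimal value from below, and Section \ref{s3} gives the algorithm that attains this bound. The threshold \eqref{main} is proved in Section \ref{s4} (Theorems \ref{th:succ} and \ref{th:fail}). Section \ref{s5} evaluates it and treats other penalties. Section \ref{s6} contains final remarks.

\section{The optimal value of $(FP_a^\geq)$ for a generic right-hand side}\label{s2}

In this section, we fix notation, collect some facts, and bound the cost of representing a vector that is independent of $A$.

\subsection{Notions and preliminary results}

\textbf{Gaussian assumption}: The entries of $A$ are independent $N(0,1/m)$, and $m/n\to0$, $(\log n)/m\to0$. We put
\[
L=\log(n/m),\qquad \nu=\frac{m}{2L},
\]
so that $L\to\infty$, $\nu\to\infty$ and $\nu=o(m)$.

An event has \emph{overwhelming probability} if it fails with probability at most $e^{-cm}$ for large $n$. Positive constants $c,C$ may depend on the parameters that have been fixed, but never on $n$, $a$ or $x^0$. We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for a column, $A_U$ for a column sub-matrix, and $x_U$ for $x$ with the entries outside $U$ set to zero.

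\begin{definition}
A \emph{penalty} is a concave function $\rho$ on $[0,\infty)$ with $\rho(0)=0$, $\rho(t)>0$ for $t>0$, and $\int_0^1\rho(t)\,dt/t<\infty$. It is nondecreasing and subadditive. Put $P(x)=\sum_i\rho(|x_i|)$ and
\[
\Lambda(s)=\sup_{t>0}\frac{2st-t^2}{\rho(t)},\qquad
\varphi(s)=\int_0^s\frac{2u}{\Lambda(u)}\,du,\qquad
\Psi_\tau(R)=\tau\varphi(R/\sqrt\tau).
\]
We call $\rho$ \emph{$(K,p)$-regular at scale $s$} if $\rho(\eta s)\le K\eta^p\rho(s)$ for $0<\eta\le1$, where $K,p>0$.
\end{definition}

Thus $\Lambda(s)$ is the least $\lambda$ for which $t=0$ minimizes $(t-s)^2+\lambda\rho(|t|)$. For $\rho_a$, we get $\Lambda(s)=2s/a$ if $s\le\frac1{2a}$, and $\Lambda(s)=(s+\frac1{2a})^2$ otherwise. This is the inverse of the threshold function $t^*$ of \cite{Cui}. Integration gives $\varphi(s)=\psi(as)$, where
\begin{equation}\label{psi}
\psi(z)=\begin{cases}z,& z\le\frac12,\\[2pt] 2\log(z+\frac12)+\dfrac{2}{2z+1}-\dfrac12,& z>\frac12.\end{cases}
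\end{equation}
Comparing derivatives shows $\log(1+z)\le\psi(z)\le\min\{z,2\log(1+z)\}$. Also, $\rho_a$ is $(1+as,1)$-regular at scale $s$.

\begin{lemma}\label{le:key}
Let $\rho$ be a penalty with right derivative $\rho'$.
\begin{enumerate}
\item $\Lambda$ is continuous and increasing, $\varphi$ is concave, and $\rho(s)/s\le\varphi'(s)\le2\rho(s)/s$. Hence $\varphi\ge\rho$, and for $c\ge1$,
\begin{equation}\label{scale}
\sqrt c\,\Psi_\tau(R)\le\Psi_{c\tau}(R)\le c\,\Psi_\tau(R),\qquad \Psi_\tau(cR)\le c\,\Psi_\tau(R).
\end{equation}
\item The function $\mu(t)=\rho(t)-t\rho'(t)/2$ is nondecreasing, $0\le\mu\le\rho$, and for all $s,t>0$ and $\theta\in\R$,
\begin{equation}\label{key}
\frac{2st\theta-t^2}{\Lambda(s)}\le\rho(t)+\mu(t)(\theta^2-1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $\varphi'(s)=\inf_{0<t<2s}\frac{\rho(t)}t\cdot\frac{2s}{2s-t}$, which is nonincreasing in $s$. Only $t\le s$ matters, because $2st-t^2$ decreases for $t>s$. For such $t$ we have $\rho(t)/t\ge\rho(s)/s$, which gives the lower bound. The choice $t=s$ gives the upper bound. So $\Lambda$ is a finite supremum of increasing affine functions. The remaining claims follow from concavity.

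2) The intercept $\rho-t\rho'$ of the tangent line is nonnegative and nondecreasing, and $\mu$ is its average with $\rho$. For $\theta\le0$, the left side of \eqref{key} is negative and the right side is not. For $\theta>0$, the definition of $\Lambda$, used at $t/\theta$, bounds the left side by
\[
\theta^2\rho(t/\theta)\le\theta^2\rho(t)+t\rho'(t)(\theta-\theta^2)\le\theta^2\rho(t)+t\rho'(t)\frac{1-\theta^2}2 ,
\]
which is the right side.
\end{proof}

We use two known estimates for an $m\times j$ matrix with independent $N(0,1/m)$ entries, $2\le j\le m$. With probability at least $1-2e^{-mt^2/2}$, all its singular values are within $\sqrt{j/m}+t$ of $1$ \cite{DS}. Its least singular value satisfies \cite[Prop.~A.3]{HMT}
\begin{equation}\label{smin}
\Pr(s_{\min}\le t)\le(emt/q)^q,\qquad q=m-j+1.
\end{equation}
We also use
\begin{equation}\label{count}
\log\binom nN\le NL+N\log(em/N),
\end{equation}
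where the last term is at most $m$, and is $o(m)$ when $N=o(m)$.

\begin{lemma}\label{le:gauss}
Fix $\eps\in(0,1)$, and let $S$ be a given set with $|S|\le(1-\eps)m$. With overwhelming probability:
\begin{enumerate}
\item $|\|A_j\|^2-1|\le\eps$ for all $j$;
\item $\|Ay\|\le4(\|y\|+\|y\|_1/\sqrt\nu)$ for all $y$;
\item $s_{\min}(A_{S\cup F})\ge e^{-C(1+|F|/\nu)}$ whenever $|F|\le\eps m/2$;
\item for every unit vector $u$, at least $m$ columns satisfy $\langle A_j,u\rangle\ge(1-\eps)/\sqrt\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1) is a union bound. By \eqref{count}, all sub-matrices with $\lceil\nu\rceil$ columns have norm at most $4$. Splitting $y$ into blocks of this size in decreasing order of magnitude gives 2). Part 3) follows from \eqref{smin}, where $q\ge\eps m/2$, and \eqref{count}.

For 4), take an $e^{-L}$-net of the sphere with at most $(3e^L)^m$ points. For a net point $u'$, the number of $j$ with $\langle A_j,u'\rangle\ge(1-\eps/2)/\sqrt\nu$ is binomial with mean at least $me^{\eps L/2}$. It is below $2m$ with probability at most $\exp(-me^{\eps L/2}/8)$, which survives the union bound. Moreover $\|A\|\le2e^{L/2}$. So passing from $u'$ to a vector $u$ within distance $e^{-L}$ changes at most $m$ of the inner products by more than $m^{-1/2}=o(\nu^{-1/2})$.
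\end{proof}

\subsection{A lower bound for all representations}

\begin{theorem}\label{th:low}
Fix $\eps,K,p>0$, and let $E\subset\R^m$ be a given subspace of dimension $o(m)$. With overwhelming probability,
\[
P(y)\ge(1-\eps)\Psi_\nu(\|b\|)
\]
for all $b\in E\setminus\{0\}$, all $y\in\R^n$ with $Ay=b$, and all penalties that are $(K,p)$-regular at scale $\|b\|/\sqrt\nu$.
\end{theorem}

\begin{proof}
Rescaling $y$, $b$ and $\rho$, we may assume $\|b\|=\sqrt\nu$ and $\rho(1)=1$. Then $\min\{t,1\}\le\rho(t)\le1+t$. With $C_0=2K/p$, Lemma \ref{le:key} gives $\varphi(1)\ge1$ and $\varphi(s)\le C_0s^p$ for $s\le1$. We may assume $P(y)\le C_0\nu$. We use small constants $\zeta,\eta,\gamma$, chosen in this order, and assume $|\|A_j\|^2-1|\le\gamma$ for all $j$.

\emph{(1) Rounding.} Round each $y_j$, independently and without bias, to a neighbouring multiple $w_j$ of $\eta$. Concavity gives $\E P(w)\le P(y)$, and the variance of $w_j$ is at most $\eta\rho(|y_j|)$. Hence some outcome satisfies
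\[
P(w)+\eta^{-1/2}\|A(w-y)\|^2\le P(y)+2C_0\sqrt\eta\,\nu\le3C_0\nu .
\]
Fix a $\zeta$-net of the unit sphere of $E$ with $e^{o(m)}$ points. For small $\eta$, some net point $u$ has $\|Aw-\sqrt\nu u\|\le2\zeta\sqrt\nu$. Since $\|w\|_0\le3C_0\nu/\eta$, Lemma \ref{le:gauss}(3) gives $\|w\|\le C_1\sqrt\nu$, with $C_1$ independent of $\gamma$.

\emph{(2) Entropy of initial segments.} Let $\mathcal W=\{w\in\eta\mathbb Z^n:\|w\|\le C_1\sqrt\nu\}$. List the support of $w\in\mathcal W$ as $j_1,\dots,j_N$ in decreasing order of $t_i=|w_{j_i}|$, breaking ties by index. For a net point $u$, put
\[
r_0=\sqrt\nu u,\qquad r_i=r_{i-1}-w_{j_i}A_{j_i},\qquad s_i=\frac{\|r_i\|}{\sqrt\nu},\qquad
\theta_i=\mathrm{sgn}(w_{j_i})\frac{\langle A_{j_i},r_{i-1}\rangle}{s_{i-1}}.
\]
For fixed $(w,u)$, the $\theta_i$ are independent $N(0,\frac1{2L})$, and $N=O(\nu)$. The Chernoff bound gives
\[
\Pr\Big(\sum_{i\le N}\theta_i^2>N+\gamma\nu\Big)\le L^{N/2}e^{-(L-1)(N+\gamma\nu)}=e^{-NL-\gamma m/2+o(m)}.
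\]
The integer vector $w/\eta$ has $\ell_1$-norm $O(\nu)$, so each support carries $e^{O(\nu)}$ elements of $\mathcal W$. By \eqref{count}, there are at most $e^{NL+o(m)}$ pairs $(w,u)$ with support size $N$. Every initial segment of $w$ is again in $\mathcal W$. Thus, with overwhelming probability, all pairs satisfy
\begin{equation}\label{prefix}
\sum_{i\le l}(\theta_i^2-1)\le\gamma\nu\qquad\text{for all } l\le N.
\end{equation}

\emph{(3) Summation.} Return to the pair from step (1), for which $s_0=1$ and $s_N\le2\zeta$. Let $i_0=\lceil\gamma\nu\rceil$. Projecting $r_i$ on $r_{i-1}$ gives $s_i\ge s_{i-1}-t_i\theta_i/\nu$. By Cauchy--Schwarz and \eqref{prefix}, $s_i\ge1-C_1\sqrt{3\gamma}$ for $i\le i_0$. So the first index $i_1$ with $s_{i_1}\le2\zeta$ exceeds $i_0$.

For $i_0<i\le i_1$ we have $t_i\le C_1/\sqrt\gamma$, hence $|s_i-s_{i-1}|=o(1)$. Apply the mean value theorem to $\varphi$ as a function of $s^2$. For some $\bar s_i$ between $s_{i-1}$ and $s_i$,
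\[
\nu\big(\varphi(s_{i-1})-\varphi(s_i)\big)=\frac{2s_{i-1}t_i\theta_i-t_i^2\|A_{j_i}\|^2}{\Lambda(\bar s_i)}
\le\rho(t_i)+\mu(t_i)(\theta_i^2-1)+\frac{\gamma t_i^2+o(1)\,t_i|\theta_i|}{\zeta^2}.
\]
Here we used \eqref{key} and $\Lambda(\bar s_i)\ge\Lambda(\zeta)\ge\zeta^2$. The weights $\mu(t_i)$ are nonnegative and nonincreasing in $i$. Summation by parts and \eqref{prefix} therefore give
\[
\sum_{i_0<i\le i_1}\mu(t_i)(\theta_i^2-1)\le\mu(t_{i_0+1})(i_0+\gamma\nu)\le3(\gamma+C_1\sqrt\gamma)\nu .
\]
Since $\sum t_i^2\le C_1^2\nu$ and $\sum t_i|\theta_i|=O(\nu)$, we obtain
\[
(1-C_1\sqrt{3\gamma})\varphi(1)-C_0(2\zeta)^p\le\frac{P(y)}\nu+2C_0\sqrt\eta+3(\gamma+C_1\sqrt\gamma)+\frac{\gamma C_1^2}{\zeta^2}+o(1).
\]
This proves the theorem.
\end{proof}

\section{Nonnegative greedy (NG) algorithm and cheap representations}\label{s3}

In this section, we show that Theorem \ref{th:low} is sharp. We then treat representations with a number of large entries proportional to $m$, which matter when $a$ is very large.

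\subsection{The NG algorithm}

\begin{algorithm}[h!]
\caption{: NG algorithm}
\begin{algorithmic}
\STATE Initialize: choose $\eps\in(0,1/20]$, and set $y=0$, $r=b$;
\WHILE{$r\neq0$}
\STATE $s=\|r\|/\sqrt\nu$;
\STATE let $t$ maximize $(2st-t^2)/\rho(t)$ on $[\eps s,s]$ \ (for $\rho_a$, $t=\max\{\eps s,\,s-\frac1{2a}\}$);
\STATE let $j$ maximize $\langle A_j,r\rangle$ among the columns not used in the last $m-1$ steps;
\STATE $t'=\frac{1-\eps}{1+\eps}t$;\quad $y_j\leftarrow y_j+t'$;\quad $r\leftarrow r-t'A_j$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
With overwhelming probability, for every penalty and every $b$, the iterates of the NG algorithm converge to a vector $y\ge0$ with
\[
Ay=b,\qquad P(y)\le(1+5\eps)\Psi_\nu(\|b\|),\qquad \|y\|\le C\|b\|.
\]
\end{theorem}

\begin{proof}
Since $t/\rho(t)$ is nondecreasing, the chosen $t$ satisfies $2st-t^2\ge(1-\eps)\Lambda(s)\rho(t)$. Let $s'$ be the next value of $s$. By Lemma \ref{le:gauss}(1) and (4),
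\[
\nu(s^2-s'^2)\ge2(1-\eps)st'-(1+\eps)t'^2=\frac{(1-\eps)^2}{1+\eps}(2st-t^2)\ge\max\{\eps s^2,\ (1-4\eps)\Lambda(s)\rho(t')\}.
\]
So the $i$-th value of $s$ satisfies $s_i^2\le e^{-\eps i/\nu}s_0^2$, and the iterates converge to a solution. As $\Lambda$ is increasing, $(1-4\eps)\rho(t')\le\nu(\varphi(s)-\varphi(s'))$. Summing and using subadditivity gives the bound on $P(y)$. Any $m$ consecutive steps use distinct columns, so
$\|y\|\le\sum_{l\ge0}(\sum_{i\ge lm}s_i^2)^{1/2}\le C\sqrt\nu s_0$.
\end{proof}

The case $\rho(t)=t$ shows that every $r\in\R^m$ can be written as
\begin{equation}\label{repair}
r=Ay',\qquad y'\ge0,\qquad P_a(y')\le a\|y'\|_1\le2a\sqrt\nu\|r\| .
\end{equation}
We may therefore stop the algorithm early and remove the residual by linear programming. Together with Theorem \ref{th:low}, this gives:

\begin{corollary}
Let $b\ne0$ be deterministic with $a\|b\|=O(\sqrt\nu)$. Then the optimal value of $(FP_a^\geq)$ is $(1+o(1))\,\nu\psi(a\|b\|/\sqrt\nu)$ in probability. With overwhelming probability, $O(\nu)$ steps of the NG algorithm and one linear program attain it within any fixed factor larger than $1$.
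\end{corollary}

\subsection{Representations with many large entries}

\begin{lemma}\label{le:many}
Fix $\eps>0$. Suppose $\eps m\le N\le(1-\eps)m$, $\eta\to0$ and $(m-N)\log(1/\eta)\le(1-\eps)NL$. For a given $b$, with probability tending to one there is $y\ge0$ with
\[
\|y\|_0\le N,\qquad \|y\|\le4\|b\|,\qquad \|Ay-b\|\le4\eta\|b\|.
\]
\end{lemma}

\begin{proof}
Put $J=\lfloor\delta m\rfloor$ and $N_0=N-J$, with $\delta>0$ so small that $N_0\ge\eps m/2$ and
\begin{equation}\label{N0}
(m-N_0+1)\log(1/\eta)\le(1-\eps/2)N_0L .
\end{equation}
Set $J$ columns aside. From the others, form $N_0$ disjoint blocks of $B=\lfloor e^L\rfloor$ columns.

\emph{(1) A fraction $e^{-o(m)}$ of all directions can be represented.} Choose one column uniformly from each block, give these columns a coefficient vector $t$ uniform in $[1,2]^{N_0}$, and normalize. This defines a random unit vector $u\ge0$. Let $\mathsf G=N(0,I/m)$ and $g\sim\mathsf G$. Given $A$, let $f_A$ be the density of $\sqrt{1-\eta^2}Au+\eta g$ with respect to $\mathsf G$.

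Let $u'$ be an independent copy of $u$, and put $q=(1-\eta^2)\langle u,u'\rangle\ge0$ and $d=\|u-u'\|$. The formula for the joint density of two correlated Gaussian vectors gives, for $\|b\|\le2$,
\[
\E f_A(b)^2=\E\big[(1-q^2)^{-m/2}e^{m\|b\|^2q/(1+q)}\big]\le\E\big[(1-q^2)^{-m/2}e^{4mq}\big].
\]
The last integrand is at most $C^m\max\{d,\eta\}^{-m}$. Fix a small $r_0$ with $r_0^2\le\eps/8$, and split the expectation in three.
\begin{itemize}
\item The event $q\le r_0$ contributes at most $e^{5r_0m}$.
\item If $q>r_0$, then $u$ and $u'$ share at least $r_0N_0/4$ columns. This has probability at most $2^{m}B^{-r_0N_0/4}$. So the event $\{q>r_0,\ d>r_0\}$ contributes $o(1)$.
\item If $d\le r\le r_0$, then $u$ and $u'$ use different columns in at most $2r^2N_0$ blocks. Also $t'$ lies within $2r\sqrt{N_0}$ of the line through $t$. Counting the choices and bounding the volume of a cylinder gives $\Pr(d\le r)\le C^mr^{N_0-1}e^{-(1-2r_0^2)N_0L}$. Sum over the $O(L)$ dyadic scales $r\in[\eta,r_0]$. By \eqref{N0}, the event $d\le r_0$ contributes at most $C^mL\,e^{-\eps N_0L/4}=o(1)$.
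\end{itemize}
As $r_0$ is arbitrary, Markov's inequality gives $\int_{\|b\|\le2}f_A^2\,d\mathsf G\le e^{o(m)}$ with probability tending to one.

Let $\mathcal H$ be the set of $b$ with $\frac12\le\|b\|\le2$ that lie within $2\eta$ of $\sqrt{1-\eta^2}Au$ for some possible $u$. Then $\int_{\mathcal H}f_A\,d\mathsf G\to1$ in probability, so $\mathsf G(\mathcal H)\ge e^{-o(m)}$ by Cauchy--Schwarz. Hence the set $\mathcal G_0$ of directions of $\mathcal H$ has normalized spherical measure $\omega_0\ge e^{-o(m)}$. Each of its points is within $4\eta$ of some $Ay$ with $y\ge0$, $\|y\|_0\le N_0$ and $\|y\|\le2$. We condition on the blocks.

\emph{(2) An expansion estimate.} Let $\mathcal G$ be a subset of the sphere of measure $\omega$, with $V=\sqrt{\log(e/\omega)}\le\sqrt m$. Put $\Delta(\theta)=\Pr(b\notin\mathcal G,\ b'\in\mathcal G)$, where $(b,b')$ is a uniform pair at angle $\theta$. Subdividing the arc gives $\Delta(l\theta)\le l\Delta(\theta)$ for integers $l\ge1$.

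Let $\Theta$ be the angle between two standard Gaussian vectors with correlation $\varrho=1-V^{-2}$. Then $\E\Theta\le C/V$. By Gaussian hypercontractivity \cite{Nel}, both vectors lie in a given set of measure $\omega$ with probability at most $\omega^{2/(1+\varrho)}$. Applying this to the cone over $\mathcal G$, we get
\[
\frac{\omega(1-\omega)}8\le\omega-\omega^{2/(1+\varrho)}\le\E\Delta(\Theta)\le(1+C\sqrt m/V)\sup_{\theta\le m^{-1/2}}\Delta(\theta).
\]
So some $\theta\le m^{-1/2}$ has $\Delta(\theta)\ge c\,\omega(1-\omega)V/\sqrt m$.

\emph{(3) Adding the reserved columns.} Given $\mathcal G_j$, with associated $\omega_j$ and $V_j$, choose $\theta$ as in step (2). Let $w$ be the direction of the next reserved column. For a unit vector $b$ at angle $\phi\in[\frac\pi4,\frac\pi2-m^{-1/2}]$ from $w$, let $b'$ be obtained by rotating $b$ away from $w$ by $\theta$. Then
\begin{equation}\label{slerp}
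b=\frac{\sin\phi}{\sin(\phi+\theta)}\,b'+\frac{\sin\theta}{\sin(\phi+\theta)}\,w .
\end{equation}
Both coefficients are nonnegative, the first is at most $1$, and the second is at most $\sqrt{2/m}$. Form $\mathcal G_{j+1}$ by adding to $\mathcal G_j$ all such $b$ with $b'\in\mathcal G_j$.

The map $b\mapsto b'$ is injective and does not decrease measure, because $\sin\phi\le\sin(\phi+\theta)$. So $\omega_{j+1}\le2\omega_j$. For fixed $b$, the angle $\phi$ lies in the stated range with probability at least $1/10$, independently of the direction of rotation. Thus $\E[\omega_{j+1}-\omega_j\mid\mathcal G_j]\ge\Delta(\theta)/10$, and
\[
\E[V_j-V_{j+1}]\ge\E\,\frac{\omega_{j+1}-\omega_j}{4\omega_jV_j}\ge\frac{c}{\sqrt m}\,\E(1-\omega_j).
\]
Summing over $j<J$ gives $\E(1-\omega_J)\le C\sqrt m\,V_0/J=o(1)$.

By \eqref{slerp}, every point of $\mathcal G_J$ has a representation as in the lemma, provided all columns have norm at least $1/2$. The law of $A$ is rotation invariant, so the same holds for a given direction with probability tending to one.
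\end{proof}

\section{Equivalence of $(P_0^\geq)$ and $(FP_a^\geq)$}\label{s4}

In this section, $x^0\ge0$ is a deterministic signal with support $S$ of size $k\ge1$, and $b=Ax^0$. The penalty is $\rho_a$, so $\Psi_\tau(R)=\tau\psi(aR/\sqrt\tau)$. We first define the threshold, and then study its two sides.

\subsection{The effective sparsity}

\begin{definition}\label{def:ka}
Put $\chi(w)=w^2/4$ for $w\le1$, and $\chi(w)=2\log w+\frac2w-\frac1{4w^2}-\frac32$ for $w>1$. The \emph{effective sparsity} of $x^0$ is
\[
k_a(x^0)=\sup_{\lambda>0}\ \frac{P_a(x^0)-\min_x\{P_a(x)+\|x-x^0\|^2/\lambda\}}{\chi(a\sqrt\lambda)} .
\]
\end{definition}

The inner minimum is attained at $\mathcal T_{a,\lambda}(x^0)$, where $\mathcal T_{a,\lambda}$ is the thresholding operator given in closed form in \cite{Cui}, \cite{Li}.

\begin{lemma}\label{le:char}
For $\tau>0$, we have $\tau\ge k_a(x^0)$ if and only if
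\begin{equation}\label{cond}
P_a(x^0)-P_a(x)\le\Psi_\tau(\|x-x^0\|)\qquad\text{for all }x\in\R^n .
\end{equation}
Moreover, $k_a(x^0)\le k$.
\end{lemma}

\begin{proof}
As a function of $s^2$, $\psi(as)$ is concave with slope $1/\Lambda(s)$. By \eqref{psi}, its tangent of slope $1/\lambda$ has intercept $\chi(a\sqrt\lambda)$. Hence
\begin{equation}\label{dual}
\Psi_\tau(R)=\inf_{\lambda>0}\{\tau\chi(a\sqrt\lambda)+R^2/\lambda\},
\end{equation}
which gives the equivalence. By subadditivity and Jensen's inequality, the left side of \eqref{cond} is at most $k\rho_a(\|x-x^0\|/\sqrt k)\le\Psi_k(\|x-x^0\|)$.
\end{proof}

The next lemma says that a competitor gains almost nothing on the coordinates that it keeps large.

\begin{lemma}\label{le:struct}
Let $\tau\ge k_a(x^0)$, $M\ge2$ and $x\in\R^n$. Put
\[
h=x^0-x_S,\quad D=\{i\in S:a|x_i|\le M\},\quad T=S\setminus D,\quad z=\frac{a\|h\|}{\sqrt\tau},\quad z_D=\frac{a\|h_D\|}{\sqrt\tau}.
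\]
Then, with an absolute constant $C$,
\begin{gather}
|D|\le C\tau\log(M+z_D),\qquad \sum_{i\in S}\frac1{1+ax^0_i}\le C\tau,\label{st1}\\
P_a(x^0_T)-P_a(x_T)\le\frac{C\log M}{M}\min\{k,\tau\psi(z)\}.\label{st2}
\end{gather}
\end{lemma}

\begin{proof}
Suppose $l$ entries of $x^0$ lie in $(0,1/a]$. Decreasing each by a small $t$, we get $atl/4\le at\sqrt{\tau l}$ from \eqref{cond}. So $l\le16\tau$. Now \eqref{cond}, applied to $x^0-x^0_D$, gives
\[
\tfrac12(|D|-16\tau)\le P_a(x^0_D)\le2\tau\log\big(1+z_D+M\sqrt{|D|/\tau}\big).
\]
This implies the bound on $|D|$. Using that bound at the levels $2M,4M,\dots$, we find
\begin{equation}\label{st3}
\sum_{i\in T}\frac1{1+a|x_i|}\le\frac{\min\{k,\ C\tau\log(M+z)\}}M .
\end{equation}
The case $x=x^0$, $M=2$ completes \eqref{st1}. The left side of \eqref{st2} is at most the sum in \eqref{st3}. This proves \eqref{st2}, except for the bound by $\tau\psi(z)$ when $z<1$. In that case, concavity, Cauchy--Schwarz and \eqref{st3} give
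\[
P_a(x^0_T)-P_a(x_T)\le\sum_{i\in T}\frac{a|h_i|}{(1+a|x_i|)^2}\le Cz\tau\frac{\sqrt{\log M}}{M^2}. \qedhere
\]
\end{proof}

We will project out coordinates whose values can be changed almost freely. For $T\subset S$, put $m'=m-|T|$, and let the rows of $Q=Q(A_T)$ be an orthonormal basis of $(\mathrm{range}\,A_T)^\perp$. Define
\begin{equation}\label{proj}
A'=\sqrt{m/m'}\;QA .
\end{equation}
Given $A_T$, the columns of $A'$ outside $T$ have independent $N(0,1/m')$ entries. If $m-k\ge cm$, then Sections \ref{s2} and \ref{s3} apply to $A'_{S^c}$, with $\nu$ replaced by $\nu'=(1+o(1))m'/(2L)$.

\subsection{Equivalence above the threshold}

\begin{theorem}\label{th:succ}
Fix $\eps\in(0,1)$. With overwhelming probability, the following holds simultaneously for all $a>0$. If
\[
m\ge(1+\eps)\big(k+2k_a(x^0)L\big),
\]
then $x^0$ is the unique minimizer of $P_a$ on $\{x\in\R^n:Ax=b\}$. In particular, it is the unique optimal solution of $(FP_a^\geq)$.
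\end{theorem}

\begin{proof}
Put $\tau=(m-k)/(2L)$. Then $m-k\ge\eps m/2$, $\eps\nu/2\le\tau\le\nu$ and $\tau\ge(1+\eps)k_a(x^0)$. We choose a small $\delta$, then a large $M$, then a large $Z$, all depending only on $\eps$. None of the events below depends on $a$.

Suppose $x\ne x^0$, $Ax=b$ and $P_a(x)\le P_a(x^0)$. Put $y=x_{S^c}$, and use the notation of Lemma \ref{le:struct}. Then $Ay=Ah$ and $P_a(y)\le P_a(x^0)-P_a(x_S)$, so $h\neq0$.

\emph{(1) A crude bound.} We claim that
\begin{equation}\label{crude}
P_a(y)\ge c\min\{m,\tau\psi(z)\},
\end{equation}
with $c$ depending only on $\eps$. Let $u=P_a(y)/\tau$ and $N=\lceil\tau+2P_a(y)\rceil$. If $N>\eps m/4$, the claim is clear. Otherwise, let $F\subset S^c$ index the $N$ largest entries of $|y|$. Off $F$ we have $\rho_a(|y_j|)\le P_a(y)/N\le\frac12$, and so $a|y_j|\le2\rho_a(|y_j|)$. Hence $a\|y_{F^c}\|_1\le2u\tau$ and $a\|y_{F^c}\|\le2u\sqrt\tau$. By Lemma \ref{le:gauss}(2) and (3),
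\[
e^{-C(1+u)}\|h\|\le\|A(h-y_F)\|=\|Ay_{F^c}\|\le Cu\sqrt\tau/a .
\]
Thus $z\le Cue^{Cu}$, so $\psi(z)\le Cu$. This proves \eqref{crude}.

By \eqref{st2} and \eqref{crude}, $P_a(x^0_T)-P_a(x_T)\le\delta P_a(y)$ for large $M$. Applying \eqref{cond} to $x^0-h_D$ gives
\begin{equation}\label{budget}
0<(1-\delta)P_a(y)\le P_a(x^0_D)-P_a(x_D)\le\frac\tau{1+\eps}\,\psi(\sqrt{1+\eps}\,z_D).
\end{equation}

\emph{(2) The case $z_D\le Z$.} By \eqref{st1}, $|D|=O(\nu)$, so there are only $e^{o(m)}$ possible sets $D\subset S$. For each of them, form $A'$ by \eqref{proj}, and note that $\nu'=(1+o(1))\tau$. With overwhelming probability, for all these $D$, the singular values of $A'_D$ are within $\delta$ of $1$, and Theorem \ref{th:low} holds for $A'_{S^c}$ and the independent subspace $E=\mathrm{range}\,A'_D$, with $(K,p)=(1+2Z,1)$. Since $A'y=A'h_D$, \eqref{scale} gives
\[
P_a(y)\ge(1-3\delta)\tau\psi(z_D).
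\]
The right side of \eqref{budget} is at most $(1+\eps)^{-1/2}\tau\psi(z_D)$, a contradiction for small $\delta$.

\emph{(3) The case $z_D>Z$.} Consider any nonempty $D\subset S$ and $F\subset S^c$ with $q=m-|T|-|F|\ge\eps m/4$. The distance from $Ax^0_D$ to $\mathrm{range}\,A_{T\cup F}$ has the law of $\|x^0_D\|\sqrt{\chi_q^2/m}$, with $\chi^2_q$ a chi-square variable, and $\Pr(\chi^2_q\le mt^2)\le(emt^2/q)^{q/2}$. By \eqref{count}, with overwhelming probability all such pairs satisfy
\begin{equation}\label{dist}
\mathrm{dist}(Ax^0_D,\ \mathrm{range}\,A_{T\cup F})\ge c\,e^{-|F|L/q}\|x^0_D\| .
\end{equation}

Now take our $D$, and $F=\{j:a|y_j|>M\}$. Then $|T|+|F|\le(1+\frac1M)P_a(x)\le(1+\frac1M)k$. Hence $q\ge(1-\delta)2\tau L$ for large $M$.

Let $w=x-x_{T\cup F}$. Its entries are at most $M/a$ in size, and $P_a(w)\le|D|+P_a(y)\le C\tau\log z_D$ by \eqref{st1} and \eqref{budget}. Also $a\|w\|_1\le(1+M)P_a(w)$ and $a^2\|w\|^2\le M(1+M)P_a(w)$. By Lemma \ref{le:gauss}(2),
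\[
\|w\|+\|Aw\|\le C_M\frac{\log z_D}{z_D}\|h_D\|,
\]
where $C_M$ does not depend on $Z$. In particular $\|x^0_D\|\ge\|h_D\|/2$ for large $Z$. Since $Ax^0_D-Aw\in\mathrm{range}\,A_{T\cup F}$, \eqref{dist} gives $|F|L/q\ge(1-\delta)\log z_D$. Therefore
\[
(1+\tfrac1M)P_a(y)\ge|F|\ge(1-\delta)^2\,2\tau\log z_D .
\]
The right side of \eqref{budget} is at most $\frac{2\tau}{1+\eps}\log(1+2z_D)$, which is again a contradiction.
\end{proof}

\subsection{Failure below the threshold}

\begin{theorem}\label{th:fail}
Fix $\eps\in(0,\frac12)$, and let $a>0$ depend on $n$ in any way. If
\[
m\le(1-\eps)\big(k+2k_a(x^0)L\big),
\]
then with probability tending to one there is $\hat x\ge0$ with $A\hat x=b$ and $P_a(\hat x)<P_a(x^0)$.
\end{theorem}

\begin{proof}
We pass to subsequences freely. If $k>m$, then $x^0$ is not an extreme point of the feasible set, and strict concavity gives the claim. So let $k\le m$, and write $\kappa=k_a(x^0)$. Then $\eps m\le2\kappa L\le2mL$.

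Adding rows only shrinks the feasible set, so we may increase $m$ to $k+\lceil2(1-\eps)\kappa L\rceil$. This changes $L$ by $O(\log L)$. Thus we may assume
\[
m-k\ge cm,\qquad \tau:=\frac{m-k}{2L}=(1-\eps+o(1))\kappa .
\]
In particular $\kappa$, $\tau$ and $\nu$ are of the same order. Fix a small $\delta>0$. The constants in $O(\delta)$ depend only on $\eps$, and estimates of random quantities hold in probability.

By Lemma \ref{le:char}, some $x$ violates \eqref{cond} with parameter $(1-\delta)\kappa$. Replacing $x_i$ by $\min\{|x_i|,x^0_i\}$, we may assume $0\le x\le x^0$. Put $h=x^0-x\neq0$ and $z=a\|h\|/\sqrt\kappa$. Apply Lemma \ref{le:struct} with parameter $\kappa$ and a large $M=M(\delta)$. By \eqref{scale} and \eqref{st2},
\begin{equation}\label{gain}
P_a(x^0_D)-P_a(x_D)\ge(1-2\delta)\kappa\psi(z).
\end{equation}

\emph{(1) A general construction.} Take deterministic $T\subset S$ and $0\le v\le x^0$ with $v_T=0$, and form $A'$ by \eqref{proj}. Let $y\ge0$ be supported off $S$, be determined by $(A_T,A')$, and satisfy $\|y\|\le C\|v\|$. We replace $v$ by $y$, and correct the coordinates in $T$ by $d=A_T^{+}A(v-y)$.

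The singular values of $A_T$ lie in $[c,3]$. The components of the other columns in $\mathrm{range}\,A_T$ are independent of $A'$. So, given $(A_T,A')$, each $d_i$ is a centered Gaussian with variance at most $\sigma^2=C\|v\|^2/m$. Take the vector $(x^0-v+d)_++y$, and remove its residual by \eqref{repair}. This gives a feasible $\hat x\ge0$ with
\begin{equation}\label{constr}
P_a(\hat x)\le P_a(x^0-v)+P_a(y)+W+2a\sqrt\nu\,\big(\|A'(v-y)\|+3\|(x^0_T+d)_-\|\big),
\end{equation}
where $W=P_a((x^0_T+d)_+)-P_a(x^0_T)$.

\emph{(2) The case of bounded $z$.} Take $v=h_D$ and $T=S\setminus D$. By \eqref{st1}, $|D|=o(m)$, so $\nu'=(1+o(1))\tau$. Also $\|A'v\|\le(1+o(1))\|h\|$. Theorem \ref{th:up} and \eqref{scale} give $y$ with $A'y=A'v$ and
\[
P_a(y)\le(1+\delta)\sqrt{1-\eps}\;\kappa\psi(z).
\]
Here $a\sigma\le Cz\sqrt{\kappa/m}=o(z)$. By concavity and \eqref{st1}, $\E W_+\le a\sigma\sum_{i\in T}(1+ax^0_i)^{-2}=o(\kappa z)$. On $T$ we have $x^0_i>1/a$, so
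\[
\E\|(x^0_T+d)_-\|^2\le a^2\sum_i\E d_i^4\le3ma^2\sigma^4=o(\|h\|^2).
\]
Hence the last two terms of \eqref{constr} are at most $o(\kappa z)=o(\kappa\psi(z))$. With \eqref{gain}, we get $P_a(\hat x)<P_a(x^0)$ for small $\delta$.

\emph{(3) The case $z\to\infty$.} By \eqref{gain}, $\kappa\log z\le k$, so $\log z=O(L)$. Let $J=\lceil1/\delta\rceil$ and $\beta=\delta/J$. One of the intervals $[z^{1+j\beta},z^{1+(j+1)\beta})$, $0\le j<J$, contains at most $\delta k$ of the numbers $ax_i^0$. Call it $[z_1,z_1z^\beta)$, and put
\[
U=D\cup\{i\in S:ax^0_i<z_1\},\qquad T=\{i\in S\setminus U:ax^0_i\ge z_1z^\beta\},\qquad v=x^0_U,\qquad G=P_a(v).
\]
By \eqref{gain}, and by \eqref{st1} applied to $x$ and to $x^0$,
\[
G\ge(1-3\delta)2\kappa\log z,\qquad G\le|U|\le G+C\kappa,\qquad |U|\le C\kappa\log z .
\]
It follows that $a\|v\|\le a\|h\|+z_1\sqrt{|U|}\le Cz_1\sqrt{\kappa\log z}$. Moreover
\[
m-k+|U|\le m'\le m-k+|U|+\delta k .
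\]
We claim that $y$ can be chosen with
\begin{equation}\label{claim}
P_a(y)\le(1-\delta)G,\qquad a\|A'(v-y)\|=o(\sqrt\kappa).
\end{equation}
If $\log z=o(L)$, then $|U|=o(m)$ and $\nu'=(1+O(\delta))\tau$. Theorem \ref{th:up} gives $A'y=A'v$ with $P_a(y)\le(1+O(\delta))2\tau\log z$, which implies \eqref{claim}.

If $\log z\ge cL$, put $N=\lfloor(1-\delta)G\rfloor$ and $\eta=z^{-1-2\delta}$. Then $N\ge cm$, and $m-k\le m'-N\le(1+O(\delta))2\tau L$. Therefore
\[
(m'-N)\log(1/\eta)\le(1+O(\delta))(1-\eps)\,2\kappa L\log z\le(1-\eps/2)NL .
\]
Lemma \ref{le:many}, applied to $A'_{S^c}$ and $A'v$, gives $P_a(y)\le N$ and $a\|A'(v-y)\|\le5a\eta\|v\|=o(\sqrt\kappa)$. This proves \eqref{claim}.

Finally, $W\le\sum_{i\in T}(1+ax_i^0)^{-1}\le C\kappa$. Since $a\sigma\le Cz_1$, we have $x^0_i\ge cz^\beta\sigma$ on $T$. Thus
\[
a^2\,\E\|(x^0_T+d)_-\|^2\le Ca^2\|v\|^2\exp(-cz^{2\beta})=o(\kappa).
\]
Now \eqref{constr} gives $P_a(\hat x)\le P_a(x^0)-\delta G+O(\kappa)<P_a(x^0)$.
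\end{proof}

Theorem \ref{th:succ} allows competitors of any sign, and Theorem \ref{th:fail} constructs a nonnegative one. After changing the signs of columns, \eqref{main} is therefore also the threshold for signed signals in the model of \cite{Li}, with $|x^0|$ in place of $x^0$.

\section{Explicit thresholds}\label{s5}

In this section, we evaluate the threshold for signals of constant amplitude, and then turn to other penalties.

\subsection{The smallest admissible parameter}

Let $a^*$ be the infimum of all $a_0\ge0$ such that $x^0$ is the only optimal solution of $(FP_a^\geq)$ for every $a>a_0$. This is the best constant in the equivalence theorem of \cite{Cui}. Define $\Gamma=\Gamma(a)$ by
\begin{equation}\label{Gam}
\Gamma\,\psi\big(a/\sqrt\Gamma\big)=\frac a{1+a}.
\end{equation}
The solution is unique by \eqref{scale}. From \eqref{psi}, $\Gamma(a)=(1+a)^{-2}$ for $a\le(\sqrt3-1)/2$, and $\Gamma(a)\sim1/(2\log a)$ as $a\to\infty$. Solving \eqref{Gam} numerically gives the following fractions of the measurements needed by linear programming.
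\begin{center}
\begin{tabular}{c|ccccc}
$a$&0.25&1&5&30&100\\\hline
$\Gamma(a)$&0.64&0.31&0.18&0.11&0.09
\end{tabular}
\end{center}

\begin{corollary}
Let all $k$ nonzero entries of $x^0$ equal $1$. Then $k_a(x^0)=\Gamma(a)k$, and $\Gamma$ decreases strictly from $1$ to $0$. Moreover, in probability:
\begin{enumerate}
\item if $m/(2kL)\to\alpha\in(0,1)$, then $a^*\to\Gamma^{-1}(\alpha)$, which equals $\alpha^{-1/2}-1$ for $\alpha\ge4-2\sqrt3$;
\item if $\liminf m/k>1$ and $m=o(kL)$, then $a^*=(n/m)^{(1+o(1))k/(m-k)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each $\lambda$, the inner minimum in Definition \ref{def:ka} is attained at some $x=(1-t)x^0$ with $t\in[0,1]$. By \eqref{dual}, it is enough to test \eqref{cond} on this segment. The function $k\rho_a(1-t)+\Psi_\tau(t\sqrt k)$ is concave, so only $t=1$ needs testing. This gives $k_a(x^0)=\Gamma(a)k$.

Put $z=a/\sqrt\Gamma$ and $\xi=\psi(z)/(z\psi'(z))\ge1$. Equation \eqref{Gam} reads $a(1+a)=z^2/\psi(z)$. Implicit differentiation of \eqref{Gam} shows that $\Gamma'(a)<0$ if $\xi<1+a$, that is, if $\xi(\xi-1)<z^2/\psi(z)$. We check this in three ranges.
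\begin{itemize}
\item For $z\le\frac12$, $\xi=1$.
\item For $\frac12<z\le4$, we have $\xi\le(z+\frac12)^2/(2z)$, so $\xi(\xi-1)<z^2/4\le z\le z^2/\psi(z)$.
\item For $z>4$, we have $z\psi'(z)>\frac32$, so $\xi^2\psi(z)\le\frac{32}9\log^3(1+z)<z^2$.
\end{itemize}
Both limits now follow. Theorem \ref{th:succ}, which is uniform in $a$, bounds $a^*$ from above, and Theorem \ref{th:fail} bounds it from below.
\end{proof}

\subsection{Other concave penalties}

For any penalty $\rho$, let $k_\rho(x^0)$ be the infimum of all $\tau$ for which \eqref{cond} holds with $P$ in place of $P_a$, and with the function $\Psi_\tau$ of $\rho$.

\begin{theorem}\label{th:gen}
Fix $\eps\in(0,1)$ and $K,p>0$. Let $k=o(m)$, and let $\rho$ be $(K,p)$-regular at all scales $s\le2\|x^0\|/\sqrt\nu$. The following hold with overwhelming probability. If $m\ge(1+\eps)2k_\rho(x^0)L$, then $x^0$ is the unique minimizer of $P$ on $\{x:Ax=b\}$. If $m\le(1-\eps)2k_\rho(x^0)L$, then some nonnegative solution has a smaller value of $P$.
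\end{theorem}

\begin{proof}
Fix a small $\delta$. The singular values of $A_S$ are within $\delta$ of $1$.

In the first case, let $x\ne x^0$ be a solution, $h=x^0-x_S$ and $y=x_{S^c}$. If $h=0$, then $P(x)>P(x^0)$. Otherwise put $R=\min\{\|h\|,\|x^0\|\}$. Condition \eqref{cond}, used at $x_S$ or at $0$, gives $P(x^0)-P(x_S)\le(1+\eps)^{-1/2}\Psi_\nu(R)$. Apply Theorem \ref{th:low} to $A_{S^c}$, $E=\mathrm{range}\,A_S$ and the vector $Ry/\|h\|$. It gives $P(y)\ge(1-3\delta)\Psi_\nu(R)$, so $P(x)>P(x^0)$.

In the second case, some $0\le x\le x^0$ violates \eqref{cond} with $\tau=\nu/(1-\eps/2)$. By Theorem \ref{th:up}, $A(x^0-x)=Ay$ for some $y\ge0$ with $P(y)\le(1+3\delta)\Psi_\nu(\|x^0-x\|)$. By \eqref{scale}, $P(x+y)<P(x^0)$.
\end{proof}

When $\|x^0\|^2=O(\nu)$, the hypothesis holds for every fixed penalty with finite slope at zero. This includes the logarithmic, capped $\ell_1$, SCAD and minimax concave penalties.

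For $\rho(t)=t^p$ with $0<p<1$, regularity holds at all scales. The supremum defining $\Lambda(s)$ is attained at $t=2s(1-p)/(2-p)$, and
\[
\varphi(s)=c_ps^p,\qquad c_p=\frac{2^{p-1}(2-p)^{2-p}}{p\,(1-p)^{1-p}} .
\]
We have $\|x^0\|_p^p-\|x\|_p^p\le k^{1-p/2}\|x-x^0\|^p$, with equality when $x=0$ and $x^0$ has constant amplitude. So these signals are the hardest, and the sharp threshold of $\ell_p$-minimization for them is
\[
m=(2+o(1))\,c_p^{-2/(2-p)}\,k\log(n/m).
\]
The constant $2c_p^{-2/(2-p)}$ tends to the Donoho--Tanner value $2$ as $p\to1$, and it is about $0.353$ at $p=\frac12$. It is asymptotic to $p$ as $p\to0$, which shows that the linear dependence on $p$ in \cite{CS} is optimal and identifies its coefficient.

\section{Conclusion}\label{s6}

We have located the point at which $(FP_a^\geq)$ becomes equivalent to $(P_0^\geq)$ for Gaussian matrices with $\log n\ll m\ll n$, for every signal and every $a$. For $0/1$ signals, a bounded $a$ already saves any prescribed constant factor over linear programming, while $m=O(k)$ requires $a$ to be a power of $n/m$. The threshold is governed by the same thresholding function that underlies the iterative algorithm of \cite{Cui}.

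These results are asymptotic, and they concern global minimizers and a signal chosen independently of $A$. The NG algorithm nearly solves $(FP_a^\geq)$ for a generic right-hand side, but we do not claim that any efficient method finds a planted signal down to the threshold \eqref{main}. When $m$ is proportional to $n$, the greedy description is no longer exact, and that regime is not covered here.

\end{document}
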